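\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tW}{\widetilde W}
\newcommand{\tT}{\widetilde T}
\newcommand{\ha}{\widehat a}

\begin{document}
\title[Transformation models with instrumental variables]{Transformation models with mismeasured covariates and instrumental variables: A necessary and sufficient condition for root-$n$ estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linear transformation model when covariates are measured with an error of unknown distribution, instrumental variables are observed, and censoring may depend on the unobserved covariates. Sudheesh et al.\ (2022) stated that a two-stage estimator is root-$n$ consistent and asymptotically normal in this model. We show that their estimator is in general inconsistent, and we determine when any estimator can have the stated properties. Write the hazard rate of the regression error as $e^sg(e^s)$, with $g$ smooth and positive on $[0,\infty)$. Under growth and moment conditions, root-$n$ estimation throughout the model is possible if and only if $g$ is a rational function. For rational $g$ we construct an asymptotically normal estimator, with a consistent variance estimator, that needs no replicates, no symmetry of the measurement error and no first-stage model. For every smooth positive $g$, a version based on the earliest failures is asymptotically normal at a rate arbitrarily close to root-$n$. The impossibility result covers the non-integer Box--Cox models and extends to normal regression errors.
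\end{abstract}
\maketitle

\section{Introduction}
In a linear transformation model, an unknown increasing function of the lifetime follows a linear regression with a known error distribution. Particular choices of this distribution give the proportional hazards model (Cox, 1972), the proportional odds model (Bennett, 1983), and the logarithmic and Box--Cox families. When covariates are recorded exactly, root-$n$ inference from censored data is available for general error distributions; see Chen et al.\ (2002), Zeng and Lin (2006) and Dabrowska (2006).

When a covariate is recorded with error, additional information is usually needed. Cheng and Wang (2001) used knowledge of the error variance. Replicate measurements were used by Huang and Wang (2000) for proportional hazards, by Sinha and Ma (2016) for proportional odds, and by Sinha and Ma (2014), through the induced hazard, for general transformation models.

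An instrumental variable is a weaker requirement than a replicate. Schennach (2007) and Wang and Hsiao (2011) developed instrumental variable methods for nonlinear regression with an uncensored response. Centorrino and Florens (2021) treated accelerated failure time models in which censoring is independent of the lifetime given the instruments. The results closest to ours are those of Song and Wang (2014) and Huang and Wang (2018), who obtained consistent and asymptotically normal estimators without specifying the measurement error distribution. Both papers concern the proportional hazards model.

Sudheesh et al.\ (2022) considered a general transformation model, with censoring independent of the lifetime given the \emph{true} covariates. They replaced these covariates by their least squares predictions from the instruments in the equations of Chen et al.\ (2002). Their Theorem 3.1 states that the resulting estimator is consistent and asymptotically normal at the rate $\sqrt n$. The statement fails already for proportional hazards (Proposition \ref{prop}). This raises the question of which transformation models admit such an estimator.

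We answer it in terms of the function $g$ for which the regression error has hazard rate $e^sg(e^s)$.
\begin{enumerate}[(i)]
\item If $g$ is rational and $g(0)>0$, there is a root-$n$ consistent and asymptotically normal estimator (Theorem \ref{thR}). This takes instrumental variable correction from the single case $g\equiv1$ to a class containing the proportional odds model and the whole logarithmic family.
\item For every smooth $g$ with $g(0)>0$, there are asymptotically normal estimators with rates arbitrarily close to $\sqrt n$. They do not require $g$ to be known (Theorem \ref{thE}).
\item If $g$ is smooth and not rational, no estimator is root-$n$ consistent at every point of the model of Sudheesh et al.\ (2022). This remains true when the transformation, the first stage and all error distributions are known (Theorem \ref{thN}).
\end{enumerate}
To our knowledge, (ii), (iii) and the cases $g\not\equiv1$ of (i) are new.

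Several ingredients are borrowed. Clearing the denominator of the hazard, so that only exponential moments of the measurement error appear, is the device of Sinha and Ma (2016), who estimated those moments from replicates. We show that an instrument identifies all that is needed of them. Using the instrument as the weight in a score equation follows Song and Wang (2014). Our recursion for the transformation is of the type studied by Bagdonavi\v cius and Nikulin (1999) and Dabrowska (2006), and our integrated criterion is in the spirit of Dom\'inguez and Lobato (2004). The use of short durations comes from work on mixed proportional hazards (Elbers and Ridder, 1982; Honor\'e, 1990; Horowitz, 1999), where singular information also occurs (Hahn, 1994; Ridder and Woutersen, 2003). The link between zero information and slow rates goes back to Chamberlain (1986), and the role of entire functions in measurement error correction to Stefanski (1989). Our proof that rationality is necessary combines Pad\'e approximation with a uniqueness theorem of Carlson.

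Section 2 introduces the estimators and Section 3 states their asymptotic properties, together with the impossibility theorem. Section 4 gives the algorithm and examples, and Section 5 concludes. All proofs are in the Appendix.

\section{Estimation of regression parameters}
Let $T$ be a lifetime, $X\in\mathbb R^p$ an unobserved covariate, $Z$ its surrogate and $W\in\mathbb R^q$ an instrument. The model is
\begin{equation}\label{model}
l(T)=-X^T\beta+e,\qquad Z=X+v.
\end{equation}
Here $l$ is an unknown increasing bijection from $(0,\infty)$ onto $\mathbb R$, the distribution of $v$ is unknown, and $\beta_0$ denotes the true coefficient. With $C$ the censoring time, we observe $n$ independent copies of $(\tT,\delta,Z,W)$, where $\tT=\min(T,C)$ and $\delta=I(T\le C)$. Put $N_i(t)=I(\tT_i\le t,\delta_i=1)$ and $Y_i(t)=I(\tT_i\ge t)$, and let $\tau<\infty$ be the end of follow-up. Sudheesh et al.\ (2022) assume in addition that $v$ is symmetric and that
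\begin{equation}\label{first}
X=Q^TW+\varepsilon,\qquad \varepsilon\text{ independent of }W,\quad E\varepsilon=0,\quad \operatorname{rank}Q=p.
\end{equation}
Our estimators use neither assumption. Our negative results hold under both.

Write the hazard rate of $e$ as $\lambda(s)=e^sg(e^s)$. Throughout, $g$ is infinitely differentiable on $[0,\infty)$ and positive on $(0,\infty)$, and there are constants $c,\alpha\ge0$ with
\begin{equation}\label{G}
g(u)+\{ug'(u)\}^2/g(u)\le c(1+u)^\alpha,\qquad u>0.
\end{equation}
Except in Lemma \ref{lemN} and Theorem \ref{thN}, we also assume $g(0)>0$. After shifting $e$ and $l$ by a constant, we may then take $g(0)=1$.

Substituting $Q^TW$ for $X$ changes the regression error from $e$ to $e-\varepsilon^T\beta$, so the counting process residuals are no longer martingales. The effect is the attenuation familiar from omitted covariates (Struthers and Kalbfleisch, 1986).

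\begin{proposition}\label{prop}
Let $g\equiv1$, $l=\log$, $C\equiv1$, $p=q=1$ and $\beta_0>0$. Let $W$ be Bernoulli$(1/2)$ and $X=W+\varepsilon$, with $W,\varepsilon,v,e$ independent and $E\varepsilon=Ev=0$. Suppose that $\varepsilon$ is nondegenerate and $Ee^{\beta_0\varepsilon}<\infty$. Then there is $b<\beta_0$ such that the estimator of Sudheesh et al.\ (2022) is smaller than $b$ with probability tending to one.
\end{proposition}

To obtain valid equations, suppose first that $g=P/R$ for coprime polynomials
\begin{equation}\label{PR}
P(u)=\sum_{j=1}^dp_ju^{j-1},\qquad R(u)=\sum_{j=0}^dr_ju^j,\qquad p_1=r_0=1.
\end{equation}
Both are positive on $[0,\infty)$. With $u=e^{l(t)+X^T\beta_0}$, the expression $R(u)\,dN-YP(u)\,du$ is a martingale increment. It involves $X$ only through the powers $e^{jX^T\beta_0}$. Replacing $X$ by $Z$ multiplies the $j$th power, on average, by $\nu_j=Ee^{jv^T\beta_0}$. We absorb $\nu_1$ into the transformation and treat $\mu_j=\nu_1^j/\nu_j\in(0,1]$, $j\ge2$, as parameters. If $g$ is not rational, we do the same with a Taylor polynomial of $g$, which is accurate at early times. This gives two cases.

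\smallskip
\noindent\emph{Case R (rational $g$).} Take $d,p_j,r_j$ from \eqref{PR}, and set $m=n$ and $\widehat\tau=\tau$.

\smallskip
\noindent\emph{Case E (early failures, any $g$).} Choose $d\ge1$ and integers $m=m_n\to\infty$ with $m=o(n^{2d/(2d+1)})$. Set $p_1=\dots=p_d=r_0=1$ and $r_1=\dots=r_d=0$. Let $\widehat\tau$ be the time of the $m$th observed failure, or $\tau$ if fewer than $m$ failures are observed by then.

\smallskip
In both cases put $h=m/n$ and $\mathcal J=\{2\le j\le d:(p_j,r_j)\ne(0,0)\}$. The parameter is $\theta=(b,\gamma)\in\Theta=\mathcal B\times[-2,2]^{\mathcal J}$, where $\mathcal B\subset\mathbb R^p$ is compact. We set $\gamma_j=1$ for $j\notin\mathcal J$. Define
\[
R_i(a,\theta)=\sum_{j=0}^dr_j\gamma_ja^je^{jZ_i^Tb},\qquad
P_i(a,\theta)=\sum_{j=1}^dp_j\gamma_ja^{j-1}e^{jZ_i^Tb},
\]
and, for a function $a(\cdot)$,
\[
M_i(t;a,\theta)=\int_0^t\big[R_i(a(s-),\theta)\,dN_i(s)-hY_i(s)P_i(a(s-),\theta)\,da(s)\big].
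\]
Let $\ha(\cdot,\theta)$ be the step function with $\ha(0,\theta)=0$ that solves
\begin{equation}\label{eqa}
\sum_{i=1}^ndM_i(t;\ha,\theta)=0.
\end{equation}
It is given by the explicit recursion of Section 4. With $F_n=m^{-1}\sum_iN_i$, put
\begin{equation}\label{crit}
U_n(t,\theta)=\frac1m\sum_{i=1}^nW_iM_i(t;\ha,\theta),\qquad
\mathcal L_n(\theta)=\int_0^{\widehat\tau}|U_n(t,\theta)|^2\,dF_n(t).
\end{equation}
Set $\mathcal L_n(\theta)=\infty$ if the recursion meets a zero denominator. The estimator $\widehat\theta=(\widehat\beta,\widehat\gamma)$ is any measurable point of $\Theta$ with $\mathcal L_n(\widehat\theta)\le\inf_\Theta\mathcal L_n+m^{-2}$.

\section{Asymptotic Properties}
Let $\bar b=\max_{b\in\mathcal B}|b|$. Unless stated otherwise, $K=(3d+\alpha+2)\bar b$. We use the following conditions.
\begin{enumerate}[C1.]
\item $e$, $v$ and $(X,W,C)$ are mutually independent. Also $C>0$ almost surely, $\Pr(\tT\ge\tau)>0$, and $\operatorname{Var}(W\mid\tT\ge\tau)$ is positive definite.
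\item $\beta_0$ is an interior point of $\mathcal B$.
\item $E\{(1+|W|^2)e^{K(|X|+|v|)}\}<\infty$.
\item The function $\kappa(b)=E(We^{X^Tb})/E(e^{X^Tb})$ has a derivative of rank $p$ at $\beta_0$, and $\kappa(b)\ne\kappa(\beta_0)$ whenever $b\ne\beta_0$ and $|b|\le2d\bar b$.
\end{enumerate}

\begin{remark}\label{remC4}
Condition C4 expresses relevance of the instrument, and under \eqref{first} it follows from C1 and C3. Indeed, $Q^T\kappa(b)$ is then the gradient of $\log Ee^{W^TQb}$, which has a positive definite Hessian. It also holds without \eqref{first} if $p=q=1$ and $E(W\mid X)$ is monotone and nonconstant, because $\kappa'(b)$ is the covariance of $X$ and $E(W\mid X)$ under an exponentially tilted law. Instruments may be discrete. Covariates free of error, such as treatment, correspond to zero components of $v$ and are included in $W$.

Condition C3 asks for exponential moments, which Sudheesh et al.\ (2022) do not. Under \eqref{first} they are needed only for $\varepsilon$ and $v$, since one may keep just the subjects with $W$ in a large ball.
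\end{remark}

We need some further notation. Put $\xi=\nu_1e^{X^T\beta_0}$ and $\tW=(1,W^T)^T$. For a vector in $\mathbb R^{1+q}$, the superscripts $0$ and $1$ denote its first coordinate and its last $q$ coordinates. Variables without a subject index refer to subject $1$.

The estimator is unchanged by an increasing change of time. For the analysis of $\widehat\theta$ we therefore use $e^{l(t)}/(h\nu_1)$ as the time scale. On this scale the hazard of $T$ given $(X,W,C,v)$ is $h\xi g(ht\xi)$.
\begin{itemize}
\item In Case R, let $\tau_*=\bar\tau$ be the image of $\tau$, and put $Y_*=Y$, $g_*=g$ and $\gamma_{nj}=\mu_j$ for $j\in\mathcal J$.
\item In Case E, let $\tau_*=1/E\xi$ and $\bar\tau=2\tau_*$, and put $Y_*\equiv1$, $g_*\equiv1$ and $\gamma_{nj}=\mu_jh^{j-1}g^{(j-1)}(0)/(j-1)!$ for $j\in\mathcal J$.
\end{itemize}
In either case $\theta_n=(\beta_0,\gamma_n)$ converges to an interior point $\theta_0=(\beta_0,\gamma_*)$ of $\Theta$. The population version of \eqref{eqa} and \eqref{crit} is the differential equation for $a(t,\theta)$ and $U(t,\theta)$, both zero at $t=0$,
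\begin{equation}\label{ode}
\binom{0}{\partial_tU}=E\Big[\tW Y_*(t)\big\{R_1(a,\theta)\,\xi g_*(t\xi)-P_1(a,\theta)\,\partial_ta\big\}\Big]\quad\text{for almost every }t.
\end{equation}
Let $\dot U(t)=\partial U(t,\theta_0)/\partial\theta^T$, and define
\begin{align*}
F(t)&=\int_0^tE\{Y_*(s)\xi g_*(s\xi)\}\,ds,\qquad \pi(t)=E\{\tW Y_*(t)P_1(t,\theta_0)\},\qquad \bar w=\pi^1/\pi^0,\\
H(t)&=\int_0^tE\big[\tW Y_*(s)\{\partial_aR_1(s,\theta_0)\,\xi g_*(s\xi)-\partial_aP_1(s,\theta_0)\}\big]\,ds,\\
J(t)&=\int_t^{\tau_*}\dot U^T\,dF,\qquad
J_0(t)=\frac1{\pi^0(t)}\int_t^{\tau_*}\exp\Big(\int_t^s\frac{dH^0}{\pi^0}\Big)J(s)\{dH^1(s)-\bar w(s)\,dH^0(s)\},\\
\zeta_i&=\int_0^{\tau_*}\big[J(t)\{W_i-\bar w(t)\}+J_0(t)\big]\,dM_i(t;\mathrm{id},\theta_n),\\
\Sigma_1&=\int_0^{\tau_*}\dot U^T\dot U\,dF,\qquad \Sigma_2=\lim_{n\to\infty}h^{-1}E(\zeta_1\zeta_1^T),
\end{align*}
where $\mathrm{id}(t)=t$. Let $\Sigma_\beta$ be the upper left $p\times p$ block of $\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}$.

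The estimator $\widehat\Sigma_\beta$ is obtained from the same formulas. We replace $\theta_n$, $\mathrm{id}$, $\tau_*$, $F$ and $\dot U$ by $\widehat\theta$, $\ha(\cdot,\widehat\theta)$, $\widehat\tau$, $F_n$ and $\partial_\theta U_n(\cdot,\widehat\theta)$, and we use
\[
\widehat\pi=\frac1n\sum_i\tW_iY_iP_i,\quad
d\widehat H=\frac1m\sum_i\tW_i(\partial_aR_i\,dN_i-hY_i\,\partial_aP_i\,d\ha),\quad
\widehat\Sigma_2=\frac1m\sum_i\widehat\zeta_i\widehat\zeta_i^T.
\]
Here $P_i$, $R_i$ and their derivatives are evaluated at $(\ha(t-,\widehat\theta),\widehat\theta)$. The matrix $\widehat\Sigma_\beta$ does not depend on the time scale.

The next three lemmas hold in both cases under C1--C4, provided that $d=1$ or $\beta_0\ne0$.

\begin{lemma}\label{lem1}
There is $t_1\in(0,\tau_*)$ such that \eqref{ode} has a continuous solution on $[0,t_1]\times\Theta$, and $U_n\to U$ uniformly on this set in probability. If $\theta_n'\stackrel p\to\theta_0$, then $(\ha,U_n,\partial_\theta U_n)(\cdot,\theta_n')\to(\mathrm{id},0,\dot U)$ uniformly on $[0,\bar\tau]$ in probability, and $\ha(\cdot,\theta'_n)$ has total variation $O_p(1)$. Moreover $\sup_{t\le\bar\tau}|F_n-F|\stackrel p\to0$ and $\widehat\tau\stackrel p\to\tau_*$.
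\end{lemma}

\begin{lemma}\label{lem2}
If $U(\cdot,\theta)=0$ on $[0,t_1]$, then $\theta=\theta_0$. If $\dot Ux=0$ on $[0,t_1]$, then $x=0$. In particular, $\Sigma_1$ is positive definite.
\end{lemma}

\begin{lemma}\label{lem3}
We have $\sup_{t\le\bar\tau}|U_n(t,\theta_n)|=O_p(m^{-1/2})$ and
\[
V_n=\sqrt m\int_0^{\widehat\tau}\dot U(t)^TU_n(t,\theta_n)\,dF_n(t)\stackrel d\to N(0,\Sigma_2).
\]
The matrix $\Sigma_2$ is positive definite.
\end{lemma}

\begin{theorem}\label{thR}
Let $g$ be rational and let C1--C4 hold. If $d\ge2$, assume $\beta_0\ne0$. Then the estimator of Case R is consistent and
\[
\sqrt n(\widehat\beta-\beta_0)\stackrel d\to N(0,\Sigma_\beta).
\]
The matrix $\Sigma_\beta$ is positive definite and $\widehat\Sigma_\beta\stackrel p\to\Sigma_\beta$.
\end{theorem}

\begin{theorem}\label{thE}
Let $g$ be any function allowed in Section 2 with $g(0)>0$, not necessarily known, and let C1--C4 hold. If $d\ge2$, assume $\beta_0\ne0$. Then the estimator of Case E satisfies
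\[
\sqrt m(\widehat\beta-\beta_0)\stackrel d\to N(0,\Sigma_\beta),
\]
with $\Sigma_\beta$ positive definite and $\widehat\Sigma_\beta\stackrel p\to\Sigma_\beta$. In particular, every rate $n^{1/2-\eta}$ with $1/(4d+2)<\eta<1/2$ is attained.
\end{theorem}

\begin{remark}\label{remzero}
The restriction $\beta_0\ne0$ can be removed by a preliminary test. If $\beta_0=0$, the data follow a proportional hazards model whatever $g$ is, so Theorem \ref{thR} applies with $g\equiv1$ and $d=1$. Let $U_n^{\rm PH}$ be the corresponding process \eqref{crit}. The statistic $\sup_{t\le\tau}|U_n^{\rm PH}(t,0)|$ is $O_p(n^{-1/2})$ if $\beta_0=0$, by Lemma \ref{lem3}. Otherwise it has a positive limit, since the limit of $U_n^{\rm PH}(\cdot,0)$ has initial slope $E\xi\,\{\kappa(\beta_0)-\kappa(0)\}$. Using the proportional hazards estimator whenever the statistic is below $n^{-1/4}$ thus gives asymptotic normality at every $\beta_0$. We claim no uniformity near zero.
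\end{remark}

For the converse we use a small submodel of \eqref{model} and \eqref{first}, determined by a symmetric density $f$. Let $p=q=1$, $l=\log$ and $\tau=1$. Let $W$ be Bernoulli$(1/2)$ and $X=W+\varepsilon$, and let $\varepsilon$ and $v$ both have density $f$. Given $(X,W)$, the censoring time has hazard $\lambda_C(t,X)$ on $[0,1)$, and all remaining subjects are censored at time $1$. The variables $e$, $v$ and $(X,W,C)$ are independent. The only unknown is
\[
\vartheta=(\beta,\lambda_C)\in\mathcal M=[1,2]\times\{\lambda_C\in L^\infty([0,1]\times\mathbb R):1\le\lambda_C\le2\}.
\]
Call $\vartheta$ \emph{inner} if it is an interior point of $\mathcal M$ in $\mathbb R\times L^\infty$. For an inner point and $\phi\in L^\infty$, let $I_\phi$ be the Fisher information at $s=0$ of one observation along the path $s\mapsto(\beta+s,\lambda_C(1-s\phi))$.

\begin{lemma}\label{lemN}
Suppose that $g$ is not rational; $g(0)=0$ is allowed. For every $K>0$ there is a symmetric density $f$ with $\int e^{K|x|}f(x)\,dx<\infty$ such that, at every inner point, these paths are differentiable in quadratic mean and $\inf_\phi I_\phi=0$. If $g(u)=(1+ru)^{\rho-1}$ with $r>0$ and non-integer $\rho>0$, then $f$ may be any centred normal density.
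\end{lemma}

\begin{theorem}\label{thN}
Let $g$ and $f$ be as in Lemma \ref{lemN}, and let $\widetilde\beta_n$ be any sequence of estimators. The set of $\vartheta\in\mathcal M$ at which $\sqrt n(\widetilde\beta_n-\beta)$ is bounded in probability is of the first category in $\mathcal M$. In particular, root-$n$ consistency fails on a dense subset of $\mathcal M$.
\end{theorem}

No regularity or uniformity is required of $\widetilde\beta_n$. Theorems \ref{thR} and \ref{thN} and Remarks \ref{remC4} and \ref{remzero} together give the following characterization.

\begin{corollary}\label{cor}
Let $g(0)>0$. The following statements are equivalent.
\begin{enumerate}[(a)]
\item $g$ is a rational function.
\item For all $p\le q$ and every compact $\mathcal B$, there are $K<\infty$ and estimators $\widetilde\beta_n$ such that $\sqrt n(\widetilde\beta_n-\beta_0)$ is bounded in probability under every distribution satisfying \eqref{model}, \eqref{first} and C1--C3.
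\item Statement (b) holds with $\sqrt n(\widetilde\beta_n-\beta_0)$ converging to a centred normal law.
\end{enumerate}
\end{corollary}

\section{Computational Algorithm and Examples}
Let $t_{(1)}<t_{(2)}<\cdots$ be the observed failure times up to $\widehat\tau$, and let $(k)$ denote the subject who fails at $t_{(k)}$. For given $\theta$, the criterion is computed in one pass.
\begin{enumerate}[Step 1.]
\item Set $a_0=0$ and $u_0=0$.
\item For $k=1,2,\ldots$, put $w_{ik}=Y_i(t_{(k)})P_i(a_{k-1},\theta)$ and
\[
a_k=a_{k-1}+\frac{R_{(k)}(a_{k-1},\theta)}{h\sum_iw_{ik}},\qquad
u_k=u_{k-1}+\frac{R_{(k)}(a_{k-1},\theta)}m\Big(W_{(k)}-\frac{\sum_iw_{ik}W_i}{\sum_iw_{ik}}\Big).
\]
\item Minimize $\mathcal L_n(\theta)=m^{-1}\sum_k|u_k|^2$ over $\Theta$.
\item Form Wald intervals from $\widehat\Sigma_\beta/m$.
\end{enumerate}

For the logarithmic family, which Sudheesh et al.\ (2022) use in their simulations, $d=1$ and there is no $\gamma$. In that case $R_i=1+rae^{Z_i^Tb}$ and $P_i=e^{Z_i^Tb}$. For $r=0$, the vector $U_n(\tau,b)$ is an instrumental variable score of the kind used by Song and Wang (2014). Table \ref{tab} classifies some standard models, all of which satisfy \eqref{G}.

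\begin{table}[h]
\caption{Rates attainable throughout the model.}\label{tab}
\small
\begin{tabular}{llcc}
\hline
Model & $g(u)$ & $\sqrt n$ & $n^{1/2-\eta}$\\ \hline
Proportional hazards & $1$ & yes & yes\\
Logarithmic (odds: $r=1$) & $1/(1+ru)$ & yes & yes\\
Box--Cox, integer $\rho\ge0$ & $(1+u)^{\rho-1}$ & yes & yes\\
Box--Cox, other $\rho>0$ & $(1+u)^{\rho-1}$ & no & yes\\
Inverse Gaussian frailty & $(1+2ru)^{-1/2}$, $r>0$ & no & yes\\
Normal regression error & $\lambda(\log u)/u$, flat at $0$ & no & not settled\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
With exactly measured covariates, the standard transformation models all allow root-$n$ estimation. With measurement error, an instrument and censoring that may depend on the true covariates, they divide into two classes. Among smooth $g$ with $g(0)>0$, the rational functions allow root-$n$ inference and the others do not. The loss for the others is an arbitrarily small power of $n$ when enough exponential moments exist.

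Some questions remain. We do not claim that the estimators are efficient, and we have not studied their finite sample behaviour. Theorems \ref{thR} and \ref{thE} exclude $g(0)=0$, so the best rate for normal regression errors is not determined here. Theorem \ref{thN} relies on the dependence of censoring on $X$. It does not apply when censoring is known to be independent of the lifetime given observed variables.

\appendix
\section{Proofs}
The letter $c$ denotes positive constants that may change from line to line.

\medskip
\noindent{\bf Proof of Proposition \ref{prop}:}
For $g\equiv1$, the equations of Sudheesh et al.\ (2022) are the Cox score equations for the covariate $W\widehat Q$, where $\widehat Q\stackrel p\to1$ is the least squares coefficient. Their estimator is therefore $\widehat b/\widehat Q$, with $\widehat b$ the Cox estimator for the covariate $W$. Given $W=w$, the hazard of $T$ is $e^{w\beta_0}\bar\lambda(te^{w\beta_0})$, where
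\[
\bar\lambda(u)=-\frac d{du}\log E\exp(-ue^{\beta_0\varepsilon}).
\]
The function $\bar\lambda$ is strictly decreasing, because $-\bar\lambda'$ is the variance of $e^{\beta_0\varepsilon}$ under a tilted law. With $y_w(t)=\Pr(T\ge t,W=w)$, the Cox score at $b$, divided by $n$, converges in probability to
\[
\int_0^1\frac{y_0y_1}{y_0+e^by_1}\big\{e^{\beta_0}\bar\lambda(te^{\beta_0})-e^b\bar\lambda(t)\big\}\,dt.
\]
This is negative at $\beta_0$, hence at some $b'<\beta_0$. The score decreases in $b$, so $\Pr(\widehat b<b')\to1$. Any $b\in(b',\beta_0)$ has the stated property. \qed

\medskip
\noindent{\bf Preliminaries for Lemmas \ref{lem1}--\ref{lem3}:}
We work on $[0,\bar\tau]$ in the time scale of Section 3. Put $\mathcal E_i=|\tW_i|(1+|Z_i|)^2e^{d\bar b|Z_i|}$. By C3, both $\mathcal E^2(1+\xi)^{\alpha+1}$ and $|\tW|(1+\xi)^{3d+\alpha}$ are integrable. These bounds justify all uses of dominated convergence below.

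In Case E we have $h\to0$, so $Y(\bar\tau)\to1$ almost surely. Hence in both cases, for any function $A(s)$ of $(s,X,W,v)$ bounded by $c\mathcal E^2$,
\begin{equation}\label{comp}
\frac1hE\int_0^tA\,dN=\int_0^tE\{A(s)Y(s)\xi g(hs\xi)\}\,ds\to\int_0^tE\{A(s)Y_*(s)\xi g_*(s\xi)\}\,ds.
\end{equation}
For $\theta=(\beta_0,\gamma)$, averaging over $v$ gives
\begin{equation}\label{avg}
E\{R_1(a,\theta)\mid X,W,T,C\}=\bar R_\gamma(a\xi),\qquad E\{P_1(a,\theta)\mid X,W,T,C\}=\xi\bar P_\gamma(a\xi),
\end{equation}
where $\bar R_\gamma(u)=\sum_jr_j(\gamma_j/\mu_j)u^j$ and $\bar P_\gamma(u)=\sum_jp_j(\gamma_j/\mu_j)u^{j-1}$, with $\mu_0=\mu_1=1$. The pair $(\bar R_{\gamma_*},\bar P_{\gamma_*})$ equals $(R,P)$ in Case R and $(1,1)$ in Case E. Thus
\[
\Delta_\gamma=\bar R_\gamma g_*-\bar P_\gamma
\]
is affine in $\gamma$, vanishes at $u=0$, and vanishes identically for $\gamma=\gamma_*$.

We use two elementary facts.
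\begin{enumerate}
\item[(F1)] Let $f_n\to f$ and $G_n\to G$ uniformly, where $f$ has one-sided limits everywhere and the $G_n$ have uniformly bounded variation. Then $\int_0^tf_n\,dG_n\to\int_0^tf\,dG$ uniformly in $t$. This follows by approximating $f$ uniformly by step functions.
\item[(F2)] (Gronwall.) If $z\ge0$ is bounded, $G$ is nondecreasing with $G(0)=0$, and $z(t)\le c+\int_0^tz(s-)\,dG(s)$, then $z(t)\le ce^{G(t)}$.
\end{enumerate}

\medskip
\noindent{\bf Proof of Lemma \ref{lem1}:}
For $0\le j\le d$ let
\[
S_{nj}(t,b)=\frac1n\sum_i\tW_ie^{jZ_i^Tb}Y_i(t),\qquad D_{nj}(t,b)=\frac1m\sum_i\tW_ie^{jZ_i^Tb}N_i(t).
\]
Let $S_n$ and $D_n$ collect these processes and their first derivatives in $b$. Their variations in $t$ and their Lipschitz constants in $b$ are bounded by a multiple of $n^{-1}\sum_i\mathcal E_i+m^{-1}\sum_i\mathcal E_iN_i(\bar\tau)$, which converges in probability to a constant.

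By \eqref{comp}, $ED_n$ converges to a limit $D$ that is Lipschitz in $t$, and the variances are $O(1/m)$. The same holds for the two monotone processes obtained by splitting each summand into its positive and negative parts. Hence $D_n\to D$ uniformly in $(t,b)$ in probability. Likewise $S_n\to S$ uniformly, where $S$ is the expectation with $Y_*$ in place of $Y$. In Case R this is the Glivenko--Cantelli theorem, and in Case E it follows from $E[\mathcal E\{1-Y(\bar\tau)\}]\to0$. Since $F_n=D_{n0}^0$, we get $F_n\to F$. In Case E we have $F(t)=tE\xi$, so $\widehat\tau\to1/E\xi$. Passing to subsequences, we may assume that all these limits hold almost surely.

Equations \eqref{eqa} and \eqref{crit} say that
\begin{equation}\label{emp}
\binom0{dU_n}=\sum_jr_j\gamma_j\ha(t-)^j\,dD_{nj}-\sum_jp_j\gamma_j\ha(t-)^{j-1}S_{nj}\,d\ha.
\end{equation}
Solve the first row for $d\ha$ and differentiate in $\theta$. Then $y_n=(\ha,U_n,\partial_\theta\ha,\partial_\theta U_n)$ satisfies
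\[
y_n(t)=\int_0^t\mathcal F(y_n(s-),S_n(s,b),\theta)\,dD_n(s,b).
\]
Here $\mathcal F$ is a fixed matrix of rational functions, whose denominators are powers of $\sum_jp_j\gamma_ja^{j-1}S^0_j$. The same equation with $(S,D)$ consists of \eqref{ode} and its variational equation. Denote its solution by $y$.

As $(t,a)\to(0,0)$, the denominator tends to $Ee^{Z^Tb}$ uniformly on $\Theta$, and this limit is bounded away from zero. So $y$ exists and is continuous on some $[0,t_1]\times\Theta$, with denominator bounded away from zero. At $\theta_0$, \eqref{avg} shows that $(a,U)=(\mathrm{id},0)$ solves \eqref{ode} on all of $[0,\bar\tau]$. The denominator is then $\pi^0(t)=E\{Y_*(t)\xi\bar P_{\gamma_*}(t\xi)\}$, which is bounded away from zero by C1.

Now let $\theta_n'\to\theta$. Work on $[0,t_1]$, or on $[0,\bar\tau]$ if $\theta=\theta_0$. Modify $\mathcal F$ outside a neighbourhood of the closure of the limiting path so that it becomes bounded and Lipschitz. The solution of the modified equation satisfies
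\[
y_n-y=\int\{\mathcal F(y_n(s-),S_n,\theta_n')-\mathcal F(y,S,\theta)\}\,dD_n+\int\mathcal F(y,S,\theta)\,d(D_n-D).
\]
The last term tends to zero uniformly by (F1), and then (F2) gives $y_n\to y$ uniformly. The modification is therefore inactive for large $n$, and the variation of $y_n$ is at most a constant times that of $D_n$. As $\theta_n'$ was an arbitrary convergent sequence and $\Theta$ is compact, the lemma follows. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem2}:}
Limits as $t\downarrow0$ are taken outside a null set. We first prove the following claim, for arbitrary $\gamma\in\mathbb R^{\mathcal J}$. If $z$ is absolutely continuous, $z(0)=0$, and
\begin{equation}\label{key}
E\{\tW Y_*(t)\xi\Delta_\gamma(t\xi)\}+O(|z(t)|)=\{E(\tW\xi)+o(1)\}\,z'(t),\qquad t\downarrow0,
\end{equation}
then $\gamma=\gamma_*$.

For $d=1$ there is nothing to prove, so let $\beta_0\ne0$. Suppose that $\Delta_\gamma\not\equiv0$. It is a rational function whose numerator has degree at most $2d-1$. Hence $\Delta_\gamma(u)\sim c_0u^k$ at zero, with $c_0\ne0$ and $1\le k\le2d-1$, and $|\Delta_\gamma(u)|\le cu^k(1+u)^{d+\alpha}$. The first term of \eqref{key} is therefore $c_0t^k\{E(\tW\xi^{k+1})+o(1)\}$. The first row of \eqref{key} and (F2) give $z(t)=O(t^{k+1})$. Dividing \eqref{key} by $t^k$, we find that $E(\tW\xi^{k+1})$ is a multiple of $E(\tW\xi)$. This means $\kappa((k+1)\beta_0)=\kappa(\beta_0)$, contrary to C4.

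So $\Delta_\gamma\equiv0$. In Case E this says $\gamma=0=\gamma_*$. In Case R it says $\bar R_\gamma P=\bar P_\gamma R$, and so $R$ divides $\bar R_\gamma$ by coprimality. Since $\deg\bar R_\gamma\le\deg R$ and $\bar R_\gamma(0)=1$, we get $\bar R_\gamma=R$ and then $\bar P_\gamma=P$. By the definition of $\mathcal J$, $\gamma=\gamma_*$. This proves the claim.

Suppose that $U(\cdot,\theta)=0$. Letting $t\downarrow0$ in \eqref{ode} shows that $E(\tW\xi)$ is a multiple of $E(\tW e^{Z^Tb})$. Because $v$ is independent of $(X,W)$, we have $\kappa(b)=E(We^{Z^Tb})/Ee^{Z^Tb}$. Hence $\kappa(b)=\kappa(\beta_0)$, and $b=\beta_0$. By \eqref{avg}, equation \eqref{ode} now reads
\[
E\big[\tW Y_*\xi\{\bar R_\gamma(a\xi)g_*(t\xi)-\bar P_\gamma(a\xi)\,\partial_ta\}\big]=0.
\]
This gives \eqref{key} with $z(t)=a(t,\theta)-t$, so $\theta=\theta_0$.

Next suppose that $\dot Ux=0$, with $x=(x_b,x_\gamma)$. Put $z=\partial_\theta a(\cdot,\theta_0)x$. Differentiating \eqref{ode} in the direction $x$ gives
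\[
E\big[\tW Y_*\{\xi g_*(t\xi)\,\partial_\theta R_1(t,\theta_0)x-\partial_\theta P_1(t,\theta_0)x\}\big]+O(|z(t)|)=\pi(t)z'(t).
\]
As $t\downarrow0$, the left side tends to $-E(\tW Z^Tx_be^{Z^T\beta_0})$ and $\pi(t)$ tends to $E(\tW e^{Z^T\beta_0})$. The first vector is thus a multiple of the second. This says that the derivative of $\kappa$ at $\beta_0$ in the direction $x_b$ is zero, so $x_b=0$ by C4. Since $\Delta_\gamma$ is affine in $\gamma$, the display is now \eqref{key} with $\gamma=\gamma_*+x_\gamma$. Hence $x_\gamma=0$. Finally, $\dot U$ is continuous and $F$ is strictly increasing, so $\Sigma_1$ is positive definite. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem3}:}
Let $\mathbb M_n(t)=m^{-1/2}\sum_i\tW_iM_i(t;\mathrm{id},\theta_n)$. By \eqref{comp} and \eqref{avg},
\[
E\mathbb M_n(t)=\sqrt m\int_0^tE\big[\tW Y(s)\xi\{\bar R_{\gamma_n}(s\xi)g(hs\xi)-\bar P_{\gamma_n}(s\xi)\}\big]\,ds.
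\]
In Case R the expression in braces is zero. In Case E it is the remainder, at $hs\xi$, of the Taylor polynomial of $g$ of degree $d-1$, and is bounded by $c(h\xi)^d(1+\xi)^\alpha$. So $E\mathbb M_n=O(\sqrt m\,h^d)\to0$ by the choice of $m$.

We apply Theorem 19.28 of van der Vaart (1998). It states that an empirical process indexed by functions $f_{n,t}$ converges to a tight Gaussian process if the covariances converge, the envelopes satisfy Lindeberg's condition, the maps $t\mapsto f_{n,t}$ are asymptotically equicontinuous in $L^2$, and the bracketing integrals over $(0,\eta_n)$ vanish whenever $\eta_n\downarrow0$. Take $f_{n,t}=h^{-1/2}\tW M_1(t;\mathrm{id},\theta_n)$. Its oscillation over $[s,s+\eta]$ is at most
\[
ch^{-1/2}\mathcal E\{N(s+\eta)-N(s)+h\eta\},
\]
which has second moment at most $c\eta$ by \eqref{comp}. This gives equicontinuity, and shows that $O(\eta^{-2})$ brackets of size $\eta$ suffice. The envelope $ch^{-1/2}\mathcal E\{N(\bar\tau)+h\}$ has bounded second moment. The part of that moment on which the envelope exceeds $\eta\sqrt n$ is at most $cE\{\mathcal E^2(1+\xi)^{\alpha+1}I(c\mathcal E>\eta\sqrt m)\}$, which tends to zero. The covariances are constant in Case R and converge by \eqref{comp} in Case E. Thus $\mathbb M_n$ converges weakly to a continuous centred Gaussian process $\mathbb M$.

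Evaluate $\ha$ and $U_n$ at $\theta_n$, and put $z_n=\sqrt m(\ha-\mathrm{id})$. Write $\ha(t-)^j-t^j=\{\ha(t-)-t\}q_{nj}(t)$, where $q_{nj}(t)=\sum_{0\le k<j}\ha(t-)^kt^{j-1-k}$. Then \eqref{emp} becomes the exact identity
\begin{equation}\label{lin}
\binom0{\sqrt m\,dU_n}=d\mathbb M_n+z_n(t-)\,dH_n-\pi_n\,dz_n,
\end{equation}
with
\[
\pi_n=\sum_jp_j\gamma_{nj}\ha(t-)^{j-1}S_{nj},\qquad
dH_n=\sum_jr_j\gamma_{nj}q_{nj}\,dD_{nj}-\sum_jp_j\gamma_{nj}q_{n,j-1}S_{nj}\,dt.
\]
By Lemma \ref{lem1} and (F1), $\pi_n\to\pi$ and $H_n\to H$ uniformly in probability, with variations $O_p(1)$. By the extended continuous mapping theorem, we may argue as if these limits, the limits of $F_n$ and $\widehat\tau$, and $\mathbb M_n\to\mathbb M$ were deterministic. Integrals with respect to $\mathbb M$ are defined by integration by parts.

The first row of \eqref{lin} is $dz_n=\{d\mathbb M_n^0+z_n(t-)\,dH_n^0\}/\pi_n^0$. The limiting equation has the continuous solution
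\[
z(t)=\int_0^t\exp\Big(\int_s^t\frac{dH^0}{\pi^0}\Big)\frac{d\mathbb M^0(s)}{\pi^0(s)}.
\]
Subtracting the two equations and using integration by parts and (F1), we obtain
\[
(z_n-z)(t)=\int_0^t(z_n-z)(s-)\,\frac{dH^0_n(s)}{\pi_n^0(s)}+o(1)
\]
uniformly in $t$. Hence $z_n\to z$ uniformly by (F2). The remaining rows of \eqref{lin} then give $\sqrt mU_n\to\mathbb U$ uniformly, where
\[
d\mathbb U=d\mathbb M^1-\bar w\,d\mathbb M^0+z\,(dH^1-\bar w\,dH^0).
\]
By (F1) and Fubini's theorem,
\[
V_n\to\int_0^{\tau_*}\dot U^T\mathbb U\,dF=\int_0^{\tau_*}J\,d\mathbb U=\int_0^{\tau_*}\{J\,d\mathbb M^1+(J_0-J\bar w)\,d\mathbb M^0\}.
\]
The last variable is also the weak limit of $m^{-1/2}\sum_i\zeta_i$. By Lindeberg's theorem its law is $N(0,\Sigma_2)$.

It remains to show that $\Sigma_2$ is positive definite. For a vector $x$, put $A(t)=x^T[J(t)\{W-\bar w(t)\}+J_0(t)]$. Then
\[
x^T\Sigma_2x\ge\int_0^{\tau_*}E\{A(t)^2\bar R_{\gamma_*}(t\xi)^2Y_*(t)\xi g_*(t\xi)\}\,dt.
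\]
In Case E this is an equality, by \eqref{comp}. In Case R the right side is the variance of the martingale integral $E(x^T\zeta_1\mid X,W,T,C)$. If $x^T\Sigma_2x=0$, then for almost every $t$ we have $A(t)=0$ almost surely among subjects at risk at the end of follow-up. By C1, $x^TJ\equiv0$. Hence $\dot Ux\equiv0$ on $[0,\tau_*]$, and $x=0$ by Lemma \ref{lem2}. \qed

\medskip
\noindent{\bf Proof of Theorems \ref{thR} and \ref{thE}:}
By Lemma \ref{lem3}, $\mathcal L_n(\widehat\theta)\le\mathcal L_n(\theta_n)+m^{-2}=O_p(1/m)$. With probability tending to one $\widehat\tau>t_1$, so Lemma \ref{lem1} gives $\int_0^{t_1}|U(t,\widehat\theta)|^2\,dF\stackrel p\to0$. This integral is a continuous function on the compact set $\Theta$, and by Lemma \ref{lem2} it vanishes only at $\theta_0$. Therefore $\widehat\theta\stackrel p\to\theta_0$.

By Lemma \ref{lem1}, uniformly in $t\le\bar\tau$ and in $\theta$ in any shrinking neighbourhood of $\theta_0$,
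\[
U_n(t,\theta)=U_n(t,\theta_n)+\{\dot U(t)+o_p(1)\}(\theta-\theta_n).
\]
Also $\int_0^{\widehat\tau}\dot U^T\dot U\,dF_n\stackrel p\to\Sigma_1$, which is positive definite. The triangle inequality in $L^2(dF_n)$ now gives $\widehat\theta-\theta_n=O_p(m^{-1/2})$. Uniformly over bounded sets of $x$,
\[
m\mathcal L_n(\theta_n+x/\sqrt m)-m\mathcal L_n(\theta_n)=2x^TV_n+x^T\Sigma_1x+o_p(1).
\]
Since $\theta_0$ is an interior point, we may compare $x=\sqrt m(\widehat\theta-\theta_n)$ with $x=-\Sigma_1^{-1}V_n$. This yields
\[
\sqrt m(\widehat\theta-\theta_n)=-\Sigma_1^{-1}V_n+o_p(1)\stackrel d\to N(0,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}).
\]
The first $p$ coordinates of $\theta_n$ are $\beta_0$, and the covariance matrix is positive definite by Lemmas \ref{lem2} and \ref{lem3}.

For the variance estimator, extend $J,J_0$ by zero beyond $\tau_*$, and their estimates by zero beyond $\widehat\tau$. By Lemma \ref{lem1} and (F1), the estimates of $\Sigma_1,\pi,H,J,J_0$ are consistent, uniformly in $t$. Expand $R_i$ and $P_i$ in powers of $a$, and apply (F1) to the integrals with respect to $\ha$. This gives
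\[
|\widehat\zeta_i-\zeta_i|\le o_p(1)\,\mathcal E_i\{N_i(\bar\tau)+h\},
\]
where the $o_p(1)$ factor does not depend on $i$. By \eqref{comp}, $m^{-1}\sum_i|\widehat\zeta_i-\zeta_i|^2\stackrel p\to0$. Lindeberg's condition, verified above, gives $m^{-1}\sum_i\zeta_i\zeta_i^T\stackrel p\to\Sigma_2$. Hence $\widehat\Sigma_\beta\stackrel p\to\Sigma_\beta$. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lemN}:}
We return to the original time scale. In this proof $\zeta=x+iy$ is a complex variable.

\smallskip
\noindent\emph{Step 1: the density.}
Fix $L>\max(K,6\alpha+6)$ and put $\omega(y)=(1+|y|)^{1+|y|}$. The function
\[
\varphi(\zeta)=\int_{\mathbb R}e^{is\zeta}e^{-\cosh(s/L)}\,ds
\]
is entire, even and real on $\mathbb R$, and $\varphi(0)>0$. Move the contour to $\operatorname{Im}s=L\operatorname{sign}x$. Since $\cos1>1/2$, Stirling's formula gives
\begin{align*}
|\varphi(\zeta)|&\le2e^{-L|x|}\int_0^\infty e^{s|y|}\exp(-e^{s/L}/4)\,ds\\
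&\le ce^{-L|x|}4^{L|y|}\Gamma(L|y|+1)\le ce^{-L|x|}\omega(y)^{2L}.
\end{align*}
Let $f(\zeta)$ be $\int\varphi(\zeta-s)^2e^{-L|s|}\,ds$, normalized to be a density on $\mathbb R$. It is even and entire, and
\begin{equation}\label{fb}
f(x)\ge c^{-1}e^{-L|x|},\qquad |f(x+iy)|\le ce^{-L|x|}\omega(y)^{4L}.
\end{equation}
In particular $\int e^{K|x|}f(x)\,dx<\infty$. The density of $X$ is $f_X(x)=\{f(x)+f(x-1)\}/2$.

\smallskip
\noindent\emph{Step 2: the scores.}
Given $X=x$, the hazard of $T$ is $\lambda_T(t,x)=e^{\beta x}g(te^{\beta x})$. Given $X$, the pair $(Z,W)$ is independent of $(\tT,\delta)$ and its law does not involve $\vartheta$. So the score of the complete data $(\tT,\delta,X,Z,W)$ along the path is $\sigma-\int_0^1\phi(t,X)\,dM^C(t)$. Here, with $u=\tT e^{\beta X}$,
\begin{gather*}
\sigma=X\big[\delta\{1+ug'(u)/g(u)\}-ug(u)\big],\\
M^C(t)=I(\tT\le t,\ \tT<1,\ \delta=0)-\int_0^tY(s)\lambda_C(s,X)\,ds.
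\end{gather*}
The square root of the density is continuously differentiable in the path parameter. By \eqref{G}, the density of $(\tT,\delta,X)$ times the squared score is at most $c(1+x^2)e^{(6\alpha+6)|x|}f_X(x)$, uniformly near $s=0$. This bound is integrable, so the information is finite and continuous. These two properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). The same argument for fixed $x$ gives $E(\sigma\mid X)=0$.

Differentiability in quadratic mean passes to the observation $O=(\tT,\delta,Z,W)$, whose score is the conditional expectation of the complete score given $O$ (van der Vaart, 1998, Lemma 25.34). We must therefore show that $E(\sigma\mid O)$ lies in the closure of the linear space of the variables $E(\int\phi\,dM^C\mid O)$. Equivalently, if $\psi(O)\in L^2$ is orthogonal to every $\int\phi\,dM^C$, we must show that $E(\psi\sigma)=0$.

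\smallskip
\noindent\emph{Step 3: an identity between entire functions.}
Fix such a $\psi$. For $0<t<1$ and $j=0,1$, define
\[
\Psi_j(t,\zeta)=\frac12\sum_{w=0}^1f(\zeta-w)\int\psi(t,j,z,w)f(z-\zeta)\,dz.
\]
For real $x$ this equals $f_X(x)E(\psi\mid\tT=t,\delta=j,X=x)$. Let $t$ range over a compact subset of $(0,1)$. Integrating over $|x|\le1$ only and using \eqref{fb}, we see that the density of $O$ at $(t,j,z,w)$ is at least a positive constant times $e^{-L|z|}$. Hence
\[
\|\psi\|_t^2=\sum_{j,w}\int\psi(t,j,z,w)^2e^{-L|z|}\,dz
\]
is locally integrable on $(0,1)$. We also have $\int e^{-2L|z-x|+L|z|}\,dz\le ce^{L|x|}$. The Cauchy--Schwarz inequality and \eqref{fb} now show that, for almost every $t$, the function $\Psi_j(t,\cdot)$ is entire and
\begin{equation}\label{Pb}
|\Psi_j(t,x+iy)|\le c\|\psi\|_t\,\omega(y)^{8L}.
\end{equation}

Let $V(t,x)=f_X(x)E(\psi\mid\tT>t,X=x)$ for $t<1$. For almost every $x$, it is absolutely continuous in $t$ and
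\[
\partial_tV=\lambda_T(V-\Psi_1)+\lambda_C(V-\Psi_0).
\]
Orthogonality says that, for every bounded $\phi$,
\[
0=E\Big(\psi\int\phi\,dM^C\Big)=\iint\phi\,\lambda_C\Pr(\tT>t\mid X=x)\,(\Psi_0-V)\,dt\,dx.
\]
So $V=\Psi_0$ almost everywhere, and $\partial_tV=\lambda_T\Psi$ with $\Psi=\Psi_0-\Psi_1$. Consequently, for every $\chi\in C_c^\infty(0,1)$,
\begin{equation}\label{weak}
\int\chi(t)\lambda_T(t,x)\Psi(t,x)\,dt=-\int\chi'(t)\Psi_0(t,x)\,dt.
\end{equation}
This holds for almost every real $x$, and then for every real $x$ by continuity. By \eqref{Pb}, the right side extends to an entire function bounded by $c\,\omega(y)^{8L}$.

\smallskip
\noindent\emph{Step 4: $\Psi$ vanishes.}
Fix an integer $k>8\pi L$. There are polynomials $A$ and $B\not\equiv0$ of degree at most $k$ such that
\[
\Delta(u)=B(u)\,ug(u)-A(u)=O(u^{2k+1}),\qquad u\downarrow0.
\]
Indeed, removing the Taylor coefficients of orders $k+1,\ldots,2k$ imposes $k$ homogeneous linear conditions on the $k+1$ coefficients of $B$, and $A$ removes the lower orders. For $\chi\in C_c^\infty(0,1)$ and real $x$, put
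\[
\Phi(x)=\int\chi(t)\Delta(te^{\beta x})\Psi(t,x)\,dt.
\]
By \eqref{Pb}, $\Phi(x)=O(e^{2k\beta x})$ as $x\to-\infty$. At $u=te^{\beta x}$ we have $ug(u)=t\lambda_T(t,x)$. Applying \eqref{weak} to the test functions $t^{j+1}\chi(t)$ therefore gives
\[
\Phi(x)=\sum_{j=0}^ke^{j\beta x}\Phi_j(x),
\]
where each $\Phi_j$ is entire and bounded by $c\,\omega(y)^{8L}$. In particular $\Phi(x)=O(e^{k\beta x})$ as $x\to+\infty$. Thus $\Phi_*(\zeta)=e^{-3k\beta\zeta/2}\Phi(\zeta)$ is entire, and
\[
|\Phi_*(x+iy)|\le ce^{c|x|}\omega(y)^{8L},\qquad|\Phi_*(x)|\le ce^{-k\beta|x|/2}.
\]
On the half-plane $\operatorname{Re}\zeta\ge0$ define $\Xi(\zeta)=\Phi_*(i\zeta)(1+\zeta)^{-8L(1+\zeta)}$. There
\[
|(1+\zeta)^{1+\zeta}|\ge\omega(\operatorname{Re}\zeta)\,e^{-\pi|\operatorname{Im}\zeta|/2}.
\]
Hence $\Xi(\zeta)=O(e^{c|\zeta|})$ on the half-plane. On the imaginary axis $\Xi(\zeta)=O(e^{-(k\beta/2-4\pi L)|\zeta|})$, and $k\beta/2>4\pi L$ because $\beta\ge1$. Carlson's theorem (Titchmarsh, 1939, Section 5.8) states that a function which is analytic and $O(e^{c|\zeta|})$ on $\operatorname{Re}\zeta\ge0$, and decays exponentially along the imaginary axis, is identically zero. So $\Phi\equiv0$.

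Since $\chi$ was arbitrary, $\Delta(te^{\beta x})\Psi(t,x)=0$ for almost every $(t,x)$. As $g$ is not rational, the continuous function $\Delta$ is nonzero on some interval of $(0,\infty)$. For almost every $t$, the entire function $\Psi(t,\cdot)$ thus vanishes on an interval, and hence everywhere.

\smallskip
\noindent\emph{Step 5: conclusion.}
It follows that $V$ does not depend on $t$ and that $\Psi_0=\Psi_1=V$ almost everywhere. Letting $t\uparrow1$ in the definition of $V$ also gives $f_X(x)E(\psi\mid\tT=1,X=x)=V$. Hence $E(\psi\mid\tT,\delta,X)$ is a function of $X$ alone. Because $\sigma$ is a function of $(\tT,\delta,X)$ with $E(\sigma\mid X)=0$, we obtain $E(\psi\sigma)=0$.

Finally, let $g(u)=(1+ru)^{\rho-1}$ and let $f$ be normal. Steps 2 and 5 are unchanged. In Step 3, replace the weight $e^{-L|z|}$ by $f(z)$, using $\int_{-1}^1f(z-x)\,dx\ge c^{-1}f(z)$. Then \eqref{Pb} holds with a locally bounded function of $\zeta$ in place of $\omega(y)^{8L}$, and the right side of \eqref{weak} is still entire. Let $I\subset(0,1)$ be a compact interval containing the support of $\chi$. Continue the left side of \eqref{weak} analytically from the real axis, once around the segment $\{(i\pi-\log(rt))/\beta:t\in I\}$ and back. This multiplies it by $e^{2\pi i\rho}\ne1$ and leaves the right side unchanged. Both sides therefore vanish. As $\lambda_T>0$, we get $\Psi=0$, which replaces Step 4. \qed

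\medskip
\noindent{\bf Proof of Theorem \ref{thN}:}
Let $\mathbb P_\vartheta$ be the law of one observation. The space $\mathcal M$ is complete, and $\vartheta\mapsto\mathbb P_\vartheta$ is continuous in total variation by Scheff\'e's lemma. By Fatou's lemma, the sets
\[
\mathcal M_j=\big\{\vartheta:\mathbb P^n_\vartheta(\sqrt n\,|\widetilde\beta_n-\beta|>j)\le1/4\ \text{ for all }n\ge j\big\},\qquad j=1,2,\ldots,
\]
are closed. Their union contains every point at which $\widetilde\beta_n$ is root-$n$ consistent. It suffices to show that each $\mathcal M_j$ has empty interior in $\mathcal M$.

Suppose not. Inner points are dense in $\mathcal M$, so $\mathcal M_j$ contains a neighbourhood of some inner point $\vartheta$. By Lemma \ref{lemN}, choose $\phi$ with $9j^2I_\phi/4<1/16$. Let $\vartheta_n$ be the point of the corresponding path at $s=3j/\sqrt n$. Then $\vartheta_n\in\mathcal M_j$ for large $n$, and
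\[
n\int\big(\sqrt{d\mathbb P_{\vartheta_n}}-\sqrt{d\mathbb P_\vartheta}\big)^2\to9j^2I_\phi/4.
\]
The total variation distance between $\mathbb P_\vartheta^n$ and $\mathbb P^n_{\vartheta_n}$ is at most the square root of the left side, so it is eventually below $1/4$. On the other hand, the events
\[
\{\sqrt n\,|\widetilde\beta_n-\beta|\le j\}\quad\text{and}\quad\{\sqrt n\,|\widetilde\beta_n-\beta-3j/\sqrt n|\le j\}
\]
are disjoint, and have probability at least $3/4$ under $\mathbb P_\vartheta^n$ and $\mathbb P^n_{\vartheta_n}$ respectively. The distance is therefore at least $1/2$, a contradiction. The last assertion follows from Baire's theorem. \qed

\end{document}
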